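# Identifying Copeland Winners from Transitive Respondents: The Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Copeland winner identification in dueling bandits with indifferences when each duel is answered by a random member of a population. Each member has transitive preferences, but the population as a whole need not. For $n$ arms, gaps at least $\Delta\le 1/3$ and error probability $\delta\le 1/10$, we prove that the optimal worst-case expected sample complexity is
$$\Theta\Big(\frac{n^2}{\Delta^2}\ln\frac{\min\{n,1/\Delta\}}{\delta}\Big).$$
The lower bound holds already for populations of strict rankings. For the upper bound, we attain the gap-dependent guarantee of POCOWISTA (Bengs, Haddenhorst and Hüllermeier, 2024) without its Bonferroni correction. Both assumptions are sharp. For gaps above $1/3$ the complexity is linear in $n$, and dropping any transitivity axioms that enlarge the class of respondents makes the correction necessary.

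## 1 INTRODUCTION

In dueling bandits, a learner searches for a good arm by requesting noisy comparisons of pairs of arms. The comparisons often come from people, who may find two options equally good. Bengs et al. (2024) therefore allowed indifference as a third outcome and asked how many duels it takes to identify a Copeland winner.

Their answer has two parts. In general, order $n^2\Delta^{-2}\ln(1/\delta)$ duels can be necessary, and their algorithm POCOWISTA needs at most order $n^2\Delta^{-2}\ln(n/(\Delta\delta))$. The $n$ inside the logarithm comes from dividing the error probability among all pairs. If the most likely outcomes of the duels satisfy four transitivity axioms, the dependence on $n$ drops to $n\ln n$.

These axioms are a natural description of one person. Feedback from voters or crowd workers, however, mixes the preferences of many people, and Condorcet's paradox shows that mixing destroys transitivity. We therefore impose the axioms on the individual respondents and determine how far the general bounds can then be improved. The quadratic dependence on $n$ remains, but the factor $\ln n$ can be replaced by $\ln(1/\Delta)$.

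**Outline and Contributions**

1. **Lower bounds (Section 2.2):** For every $\Delta\le1/3$, populations of rankings require order $n^2\Delta^{-2}\ln(\min\{n,1/\Delta\}/\delta)$ duels. In particular, for $\Delta\ge 1/n$ the term $\ln(1/\Delta)$ in the guarantee of POCOWISTA is unavoidable, even when $\Delta$ is known.
2. **A matching algorithm (Section 3):** The sample complexity bound of POCOWISTA can be attained with $\delta$ in place of $\delta/\binom n2$. Our algorithm needs no knowledge of the gaps, and it remains correct if the respondents are not transitive.
3. **Sharpness of the assumptions (Section 4):** If all gaps exceed $1/3$, individual transitivity implies transitivity of the population, and $O(n\ln(1/\delta))$ duels suffice. If respondents obey only a logically weaker subset of the four axioms, the factor $\ln n$ returns.

## 2 PROBLEM FORMULATION

Let $\mathcal A=\{1,\dots,n\}$ be the set of arms. An instance $\mathbf P$ assigns to each pair $e=(i,j)$, $i<j$, a distribution $P^e=(P^e_\succ,P^e_\cong,P^e_\prec)$. Each duel of $e$ returns an independent draw from $P^e$. The *gap* $\Delta_e$ is the largest entry of $P^e$ minus the second largest. We assume that all gaps of the true instance are positive, so each pair has a unique mode.

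An arm receives one point for each pair whose mode is in its favor, and half a point for each of its pairs whose mode is $\cong$. A *Copeland winner* is an arm with the highest total score. A learner is *$\delta$-correct* on a class of instances if, on each of them, it stops almost surely and returns a Copeland winner with probability at least $1-\delta$. Its number of duels is denoted by $\tau$.

A *respondent* gives one fixed answer for each pair, and so is an instance consisting of point masses. Drawing a new respondent from a population for each duel produces a convex combination of respondents. We consider three convex hulls $\mathcal L_n\subseteq\mathcal W_n\subseteq\mathcal I_n$:

- $\mathcal L_n$ is generated by strict rankings.
- $\mathcal W_n$ is generated by weak orders, that is, rankings with ties. These are the transitive respondents.
- $\mathcal I_n$ is generated by interval orders. Such a respondent assigns an interval $[l_i,r_i]$ to each arm, answers $i\succ j$ if $l_i>r_j$, and is indifferent if the intervals meet.

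The class $\mathcal W_n$ contains all random utility models, with arbitrary dependence between utilities. The class $\mathcal I_n$ also allows respondents who overlook small utility differences, as in the model of Rao and Kupper (1967). Finally, let
$$H(\mathbf P,\delta)=\sum_e\frac1{\Delta_e^2}\ln\frac2{\Delta_e\delta}.$$
Up to constants, the high-probability bound for POCOWISTA (Bengs et al., 2024, Theorem 3.1) is $H(\mathbf P,\delta/\binom n2)$. All implicit constants below are absolute, and $\tilde O$ hides powers of $\ln n$.

### 2.1 RELATED WORK

Before Bengs et al. (2024), Copeland winner identification was studied without indifferences by Urvoy et al. (2013) and Busa-Fekete et al. (2013). Both take a union bound over pairs. Sharper results are available when a Condorcet winner exists (Saad et al., 2026), which our classes do not guarantee. With noiseless comparisons, general tournaments require quadratically many queries (Maiti and Dey, 2016). Beretta et al. (2021) refine this in terms of the winner's number of losses. One of our hard families follows their "anomalous row" construction.

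The study of logarithmic overheads caused by noise was developed by Feige et al. (1994). They showed that a knockout tournament avoids the overhead for finding a maximum, whereas counting incurs it. Gu et al. (2025, 2026) extended their lower bound method, with results stated for a fixed noise level. Our Lemma B.1 adapts this method, including the idea of making some entries statistically indistinguishable. We give a direct proof because we need constants that are uniform as $\Delta\to0$.

Mixtures of weak orders are an established model of ternary choice (Regenwetter and Davis-Stober, 2012). Realizing prescribed majorities by pairs of nearly opposite rankings is due to McGarvey (1953) and Stearns (1959). For strict rankings it is classical that majorities above $2/3$ cannot form a cyclic triangle. The same threshold governs the computational complexity of Kemeny aggregation (Madarasi, 2026).

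Our algorithm uses least squares estimation of comparison probabilities, as in Shah et al. (2017). It also uses the one-inclusion predictor of Haussler et al. (1994), applied to partial concepts as in Alon et al. (2021). To our knowledge, neither of our two bounds for populations of transitive respondents was known before.

### 2.2 LOWER BOUNDS

**Theorem 2.1.** *There is a constant $c>0$ with the following property. Let $n\ge12$, $0<\Delta\le1/3$ and $0<\delta\le1/10$. If a learner is $\delta$-correct on the instances in $\mathcal L_n$ whose gaps all equal $\Delta$, then on one of them*
$$\mathbb E[\tau]\ge c\,\frac{n^2}{\Delta^2}\ln\frac{\min\{n,1/\Delta\}}{\delta}.$$
*For $\Delta=1/3$, it is enough that the learner is $\delta$-correct on those instances that are uniform mixtures of three rankings.*

The proof is in Appendix B. Its main observation is that a population with gap $\Delta$ has room to hide order $1/\Delta$ unexpected losses for every candidate. Comparing the candidates then forces the learner to count these losses exactly.

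## 3 LEARNING ALGORITHM

The algorithm rests on a converse of this observation: a population can hide only $O(n/\Delta^2)$ modes from a learner who knows enough of the others. We first guess all modes cheaply. We then detect a random part of the wrong guesses and use it to predict the rest.

### 3.1 MODE IDENTIFICATION

We use three subroutines, each drawing fresh duels.

**Estimating a pair.** ESTIMATE$(e,\varepsilon,\eta)$ returns the empirical distribution of $\lceil\ln(6/\eta)/(2\varepsilon^2)\rceil$ duels of $e$. It *succeeds* if all three entries are within $\varepsilon$ of $P^e$. By Hoeffding's inequality this has probability at least $1-\eta$.

**Settling a pair.** SETTLE$(e)$ calls ESTIMATE$(e,2^{-s},8^{-s}\delta/n^4)$ for $s=1,2,\dots$ until the estimate has gap greater than $2\cdot2^{-s}$. It returns the mode of that estimate. The answer is stored, so later calls for the same pair are free.

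**Checking a guess.** Suppose that $e$ has been given a *guess* $o_e\in\{\succ,\cong,\prec\}$ and a *scale* $\gamma_e$. The *lead* of the guess under a distribution $q$ is
$$f_e(q)=q_{o_e}-\max_{o\ne o_e}q_o.$$
CHECK$(e,\eta)$ calls ESTIMATE$(e,\gamma_e/4,4^{-b}\eta)$ for $b=1,\dots,\lceil2\log_2n\rceil$. It stops and *passes* as soon as an estimate has lead at least $\gamma_e/2$. If none does, it raises an *alarm*.

### 3.2 MODE PREDICTION

Let $\mathcal H$ be a class of partial maps from a finite set to $\{0,1\}$. A set is *shattered* if each of its binary labelings is the restriction of a member of $\mathcal H$. We use the following result.

**One-inclusion predictor** (Haussler et al., 1994; Alon et al., 2021). *If no shattered set has more than $D$ elements, there is a deterministic predictor with the following property. For every $y\in\mathcal H$ and every subset $X$ of its domain, there are at most $D$ elements $e\in X$ at which the prediction from the training data $y|_{X\setminus\{e\}}$ differs from $y(e)$.*

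On inputs that fit no member of the class, let the predictor return $0$.

For a scale $\gamma$, let $U_\gamma$ be the set of pairs with $\gamma_e=\gamma$. Each $\mathbf Q\in\mathcal I_n$ defines a partial map on $U_\gamma$ by
$$y_{\mathbf Q}(e)=\begin{cases}1,&f_e(Q^e)\le\gamma/3,\\0,&f_e(Q^e)\ge2\gamma/3.\end{cases}$$
We denote the class of these maps by $\mathcal H_\gamma$.

### 3.3 PRECOWIKO

We call the algorithm PRECOWIKO (PREdicted COpeland WInner by KnockOut). Its inputs are $n$ and $\delta$. If $\delta<1/n$, it settles every pair and returns an arm with the highest resulting score. Otherwise it sets $\zeta=n^{-1/10}$ and $\ell=\lceil\log_4(4/\delta)\rceil$ and runs three phases.

**Phase 1 (guessing).**

1. Duel every pair once, and encode the outcomes as a vector $\mathbf Y$ of point masses.
2. Let $\widehat{\mathbf P}$ be the Euclidean projection of $\mathbf Y$ onto $\mathcal I_n$, with gaps $\widehat\Delta_e$.
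3. Settle every pair with $\widehat\Delta_e\le8\zeta$.
4. For every other pair, let $o_e$ be the mode of $\widehat P^e$, and let $\gamma_e$ be the power of two in $(\widehat\Delta_e/4,\widehat\Delta_e/2]$.

**Phase 2 (prediction).** For each scale $\gamma$ that occurs:

- **(a)** For each $e\in U_\gamma$, run CHECK$(e,1/2)$ and toss a coin with heads probability $n^{-1/2}$. After an alarm or heads, run ESTIMATE$(e,\gamma/12,n^{-4})$. Add $e$ to the training set with label $1$ if the estimated lead is at most $\gamma/6$, and with label $0$ if it is at least $5\gamma/6$.
- **(b)** For each $e\in U_\gamma$, apply the one-inclusion predictor for $\mathcal H_\gamma$ to the training set with $e$ removed. Settle $e$ if its predicted label is $1$.
- **(c)** For each $e\in U_\gamma$, run CHECK$(e,\gamma^3)$ and settle $e$ after an alarm.

**Phase 3 (knockout).** Each arm keeps its own *record* of its $n-1$ pairs. An entry initially holds the answer of SETTLE if the pair has been settled. Otherwise it holds the guess and is called *open*.

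A *sweep* of an arm runs CHECK$(e,1/4)$ on each open entry of its record. After an alarm, that entry is replaced by SETTLE$(e)$ and closed, in this record only. The sweep is *clean* if no entry changes its value.

In rounds $r=1,\dots,\lceil\log_2n\rceil$:

1. Sweep each remaining arm until its last $\ell+r$ sweeps, counting those of earlier rounds, have all been clean.
2. Pair the remaining arms consecutively in index order. From each pair, keep an arm with the higher score according to its own record. An unpaired arm is also kept.

The last remaining arm is returned. Appendix C proves the following guarantee.

**Theorem 3.1.** *For all $n\ge2$ and $\delta\in(0,1)$, PRECOWIKO is $\delta$-correct on all instances with positive gaps. If moreover $\mathbf P\in\mathcal I_n$, then*
$$\mathbb E[\tau]=O\big(H(\mathbf P,\delta)\big)=O\Big(\sum_e\frac1{\Delta_e^2}\ln\frac2{\Delta_e\delta}\Big).$$

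If all gaps are known to be at least $\Delta$, one can also run ESTIMATE$(e,\Delta/3,\delta/n^2)$ on every pair, using $O(n^2\Delta^{-2}\ln(n/\delta))$ duels. The better of the two bounds matches Theorem 2.1.

**Corollary 3.2.** *Let $n\ge12$, $0<\Delta\le1/3$ and $0<\delta\le1/10$. For each of $\mathcal L_n$, $\mathcal W_n$ and $\mathcal I_n$, restricted to gaps at least $\Delta$, the optimal worst-case expected sample complexity of a $\delta$-correct learner is*
$$\Theta\Big(\frac{n^2}{\Delta^2}\ln\frac{\min\{n,1/\Delta\}}\delta\Big).$$

## 4 TRANSITIVITY OF PREFERENCES

The axioms in Definition 4.1 of Bengs et al. (2024) require, for distinct arms $i,j,k$:

1. $i\succ j$ and $j\succ k$ imply $i\succ k$.
2. $i\cong j$ and $j\succ k$ imply $i\succ k$.
3. $i\succ j$ and $j\cong k$ imply $i\succ k$.
4. $i\cong j$ and $j\cong k$ imply $i\cong k$.

Together they characterize weak orders. An instance is called *transitive* if its modes satisfy them. Our first result in this section shows that the range of gaps in Theorem 2.1 cannot be extended, even if respondents may report ties.

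**Theorem 4.1.** *Every instance in $\mathcal W_n$ whose gaps all exceed $1/3$ is transitive. On these instances there is a $\delta$-correct learner using $O(n\ln(2/\delta))$ duels.*

The second shows that Theorem 3.1 needs the axioms jointly. For example, it fails for respondents with arbitrary partial orders, who report incomparability as indifference.

**Theorem 4.2.** *Fix a subset of the four axioms that does not imply all four. Let $n,\Delta,\delta$ be as in Theorem 2.1, and consider the mixtures of respondents obeying this subset whose gaps are all at least $\Delta$. Every learner that is $\delta$-correct on this class has $\mathbb E[\tau]=\Omega(n^2\Delta^{-2}\ln(n/\delta))$ on some member of it.*

Both proofs are in Appendix D. For fixed $\Delta\le1/3$ and $\delta\le1/10$, the optimal dependence on $n$ is therefore as follows.

| Respondents | Duels needed |
|---|---|
| Rankings, weak orders or interval orders | $\Theta(n^2)$ |
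| All respondents obeying a weaker subset of the axioms | $\Theta(n^2\ln n)$ |

## 5 CONCLUSION

We determined, up to constants, the worst-case cost of identifying a Copeland winner from individually transitive respondents. For gaps up to $1/3$, their transitivity does not reduce the quadratic dependence on the number of arms, but it does remove the need for a union bound over pairs.

Our results concern sample complexity only. The constants in PRECOWIKO are large, and we do not know how to carry out its projection and prediction steps in polynomial time. Whether an efficient learner can attain Theorem 3.1 remains open. Our optimality claim is also a worst-case one, and particular instances can be much easier than $H(\mathbf P,\delta)$ suggests.

## A List of Symbols

| Symbol | Meaning |
|---|---|
| $P^e$, $\Delta_e$ | outcome distribution and gap of pair $e$ |
| $\mathcal L_n,\mathcal W_n,\mathcal I_n$ | mixtures of rankings, weak orders and interval orders |
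| $\tau$, $\tau_e$ | number of duels in total and of pair $e$ |
| $o_e,\gamma_e,f_e$ | guess, scale and lead for pair $e$ |
| $U_\gamma,\mathcal H_\gamma$ | pairs and partial maps at scale $\gamma$ |
| $\zeta$, $\ell$ | $n^{-1/10}$ and $\lceil\log_4(4/\delta)\rceil$ |
| $\mathrm{KL}$, $\mathrm{kl}$ | Kullback–Leibler divergence and its Bernoulli version |

## B Proof of Theorem 2.1

Let $m=3^h$ be such that $4m\le n<12m$. Split the arms into sets $A$, $B$ and $Z$ of sizes $m$, $3m$ and $n-4m$. We use twice that, for $\Delta\le1/3$, the Bernoulli distributions with parameters $(1\pm\Delta)/2$ satisfy
$$\mathrm{KL}\le\chi^2=\frac{4\Delta^2}{1-\Delta^2}\le5\Delta^2.\tag{1}$$

**Lemma B.1.** *Let $160\le k<m$. Consider instances indexed by families $(S_i)_{i\in A}$ of subsets of $B$, each of size $k-1$ or $k$, with the following properties.*

- *A duel of $i\in A$ and $b\in B$ gives $i\succ b$ with probability $(1-\Delta)/2$ if $b\in S_i$, and with probability $(1+\Delta)/2$ otherwise. The remaining probability is on one other outcome, the same for all instances.*
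- *The distributions of all other pairs do not depend on the family.*
- *If exactly one set $S_i$ has size $k-1$, then $i$ is the unique Copeland winner.*

*Let $t=\lfloor\ln(k/160)/(5\Delta^2)\rfloor$. Every learner that is $1/10$-correct on these instances has $\mathbb E[\tau]\ge m^2t/100$ on one of them.*

*Proof.* We may assume $t\ge1$. Under $\mathbb P$, let all $S_i$ be independent uniform $k$-subsets. Fix $i\in A$, and define $\mathbb P'$ in the same way except that $S_i$ is a uniform $(k-1)$-subset. We call the pairs $(i,b)$, $b\in B$, *row $i$*.

Put $L=3mt/80$. Let $G$ be the event that the learner returns an arm other than $i$ after at most $L$ duels in row $i$. Correctness gives $\mathbb P'(G)\le1/10$. We will show that $\mathbb P(G)\le3/5$.

*A common component.* Generate all outcomes of all pairs in advance. Let $\mu_1$ and $\mu_0$ be the laws of the first $t$ outcomes of $(i,b)$ when $b\in S_i$ and $b\notin S_i$, respectively. By (1),
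$$\mathbb E_{\mu_0}[\mu_0/\mu_1]=(1+\chi^2)^t\le k/160.$$
By Markov's inequality, the set $\{\mu_0/\mu_1\le k/80\}$ has $\mu_0$-probability at least $1/2$. Let $\mu_*$ be $\mu_0$ conditioned on this set. Then
$$\mu_0\ge\tfrac12\mu_*\qquad\text{and}\qquad\mu_1\ge\tfrac{40}k\mu_*.$$

We can therefore generate row $i$ as follows. Given $S_i$, *mask* each $b\in B$ independently, with probability $40/k$ if $b\in S_i$ and $1/2$ otherwise. For a masked $b$, draw the first $t$ outcomes from $\mu_*$. For an unmasked $b$, draw them from the appropriate residual distribution. Let $\omega$ comprise the sets, the masks, all outcomes and the learner's random seed.

*Adding one element.* Draw $\omega$ from $\mathbb P'$, and draw $b$ uniformly from $B\setminus S_i$. If $b$ is unmasked, abort. Otherwise form $\omega^+$ by adding $b$ to $S_i$ and redrawing accordingly the outcomes of $(i,b)$ after the first $t$. Let $\nu$ be the resulting subprobability law of $\omega^+$.

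Given the sets and masks, the outcomes have the same law under $\nu$ and $\mathbb P$. A configuration in which $S_i$ has $J$ masked elements arises from $J$ choices of $b$. Hence
$$\frac{d\nu}{d\mathbb P}=J\cdot\frac{\binom{3m}k}{\binom{3m}{k-1}(3m-k+1)}\cdot\frac{1/2}{40/k}=\frac J{80}.$$
Under $\mathbb P$, the variable $J$ is binomial with mean $40$, so Chebyshev's inequality gives $\mathbb P(J<20)\le1/10$. Thus
$$\nu(G)\ge\tfrac14\big(\mathbb P(G)-\tfrac1{10}\big).\tag{2}$$

*Comparing the runs.* Call an element of $B$ *heavy* if it occurs more than $t$ times among the first $\lfloor L\rfloor$ duels in row $i$ of the run on $\omega$. There are at most $3m/80$ heavy elements. Since $|B\setminus S_i|\ge3m/2$, the chosen $b$ is heavy with probability at most $1/40$.

If $b$ is not heavy, the runs on $\omega$ and $\omega^+$ agree until they request more than $L$ duels in row $i$. In that case $\omega^+\in G$ implies $\omega\in G$. Therefore $\nu(G)\le1/10+1/40=1/8$, and (2) gives $\mathbb P(G)\le3/5$.

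Consequently, under $\mathbb P$, row $i$ receives more than $L$ duels with probability at least $2/5-\mathbb P(\text{the learner returns }i)$. The rows are disjoint, so summing over $i\in A$ gives
$$\mathbb E[\tau]\ge L(2m/5-1)\ge m^2t/100.$$
Some instance attains at least this average. ∎

*Proof of Theorem 2.1.* For a mixture of rankings, call $\Pr(i\succ j)-\Pr(j\succ i)$ the *margin* of $i$ over $j$. Margins are linear in the mixture and determine the instance. The gap of a pair is the absolute value of its margin. The uniform distribution on all rankings has all margins zero.

**Step 1: three rankings.** Identify $A$ with $\mathbb Z_3^h$. Choose an arbitrary offset $c_\pi\in\mathbb Z_3$ for every word $\pi$ of length less than $h$. For $v\in\mathbb Z_3$, ranking $v$ compares two words with longest common prefix $\pi$ by their next symbols, in the order
$$c_\pi+v\ \succ\ c_\pi+v+1\ \succ\ c_\pi+v+2.$$
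Whatever the offsets, a symbol $x$ precedes $x+1$ in exactly two of the three rankings. Thus all margins are $\pm1/3$ and do not depend on the offsets, and each arm of $A$ beats $(m-1)/2$ others in $A$. Order $B=\mathbb Z_3^{h+1}$ in the same way.

Rankings $0$ and $1$ list the block $A$, then the block $B$, then the arms of $Z$ as singleton blocks in a fixed order. Ranking $2$ lists the blocks in reverse order. All margins of this profile are $\pm1/3$. In its majority tournament $T$, the scores are
$$\tfrac{m-1}2+3m+|Z|\ \text{ on }A,\qquad\tfrac{3m-1}2+|Z|\ \text{ on }B,\qquad\text{less than }|Z|\ \text{ on }Z.\tag{3}$$
Give each of the three rankings weight $\Delta$, and give the remaining weight to the uniform distribution. The resulting instance $\mathbf P\in\mathcal L_n$ has modes $T$ and all gaps equal to $\Delta$.

**Step 2: dependence on $\delta$.** Let $a,b\in A$ have first symbols satisfying $b_1=a_1+1$. Choose the offset of the empty word so that ranking $0$ starts with the words beginning in $a_1$, followed by those beginning in $b_1$. Choose the offsets along the nonempty prefixes of $a$ and $b$ so that $a$ is last in the first group and $b$ is first in the second. These choices do not conflict, because $a_1\ne b_1$.

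Now $a$ and $b$ are adjacent in ranking $0$. Swapping them gives an instance $\mathbf P'\in\mathcal L_n$ that differs from $\mathbf P$ only in the sign of this one margin. By (3), its unique Copeland winner is $b$.

Lemma 1 of Kaufmann et al. (2016) states that every event $E$ determined at the stopping time satisfies
$$\sum_e\mathbb E_{\mathbf P}[\tau_e]\,\mathrm{KL}(P^e,P'^e)\ge\mathrm{kl}\big(\mathbb P_{\mathbf P}(E),\mathbb P_{\mathbf P'}(E)\big).$$
For all but at most one $b\in A$, the learner returns $b$ on $\mathbf P$ with probability at most $1/2$. For each such $b$ and each of the $m/3$ choices of $a$, this inequality and (1) give
$$5\Delta^2\,\mathbb E_{\mathbf P}[\tau_{(a,b)}]\ge\mathrm{kl}(1/2,1-\delta)\ge\tfrac12\ln\tfrac1{4\delta}.$$
These pairs are distinct. Since $\delta\le1/10$,
$$\mathbb E_{\mathbf P}[\tau]\ge\frac{m(m-1)}{30\Delta^2}\ln\frac1{4\delta}=\Omega\Big(\frac{n^2}{\Delta^2}\ln\frac1\delta\Big).\tag{4}$$
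For $\Delta=1/3$, only uniform mixtures of three rankings were used. This proves the last claim of the theorem.

**Step 3: dependence on $K=\min\{n,1/\Delta\}$.** If $K$ is below a sufficiently large absolute constant, (4) already proves the theorem. Otherwise put
$$k=\min\{m-1,\lfloor(1/\Delta-3)/2\rfloor\}\ge K/12-3.$$
Given a family $(S_i)$ as in Lemma B.1, we construct an instance in $\mathcal L_n$ that differs from $\mathbf P$ exactly by reversing the margins of the pairs $(i,b)$ with $b\in S_i$.

For $s=1,\dots,k$, join each $i\in A$ to the $s$-th element of $S_i$, if there is one. This gives disjoint stars with centers in $B$. Treat the stars and the remaining single arms as blocks, and form two rankings. The first lists the blocks in any order, with each center before its leaves. The second reverses the order of the blocks and the order of the leaves within each star, but still puts each center before its leaves. The even mixture of these two rankings has margin $1$ for each center over its leaves, and margin $0$ on all other pairs.

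Give each of these $k$ mixtures weight $2\Delta$ and each ranking from Step 1 weight $\Delta$. The total is $(2k+3)\Delta\le1$, and the rest goes to the uniform distribution. The margin of $i$ over $b\in S_i$ is now $\Delta-2\Delta=-\Delta$, and all other margins are as in $\mathbf P$.

Compared with (3), arm $i\in A$ loses $|S_i|<m$ points and each arm of $B$ gains at most $m$. The original difference was $2m$, so all Copeland winners remain in $A$. They are the arms minimizing $|S_i|$. Lemma B.1 therefore applies and gives an instance with $\mathbb E[\tau]=\Omega(n^2\Delta^{-2}\ln K)$. Taking the larger of this bound and (4) completes the proof. ∎

## C Proof of Theorem 3.1

We call a guess *wrong* if it is not the mode of $P^e$. In that case $f_e(P^e)<0$. We write $w_e=\Delta_e^{-2}$ and $H=H(\mathbf P,\delta)$, and note that $H=\Omega(n^2)$.

**Lemma C.1.**

1. *SETTLE$(e)$ errs with probability at most $\delta/n^4$. Its expected cost is $O(w_e\ln(n/(\Delta_e\delta)))$.*
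2. *A wrong guess passes CHECK$(e,\eta)$ with probability at most $\eta$.*
3. *If $f_e(P^e)\ge\gamma_e$, then CHECK$(e,\eta)$ raises an alarm with probability at most $n^{-4}$. Its expected cost is $O(\gamma_e^{-2}\ln(2/\eta))$.*
4. *Every call of CHECK in the algorithm, and every call of ESTIMATE for a training label, costs $\tilde O(\zeta^{-2})$.*

*Proof.* A successful stage of SETTLE never returns a wrong mode, which gives the error bound. Let $s_0$ be the first stage with $2^{-s_0}<\Delta_e/4$. Every successful stage from $s_0$ on stops. Hence stage $s_0+j$ is reached with probability at most $8^{-j}$, and it costs $O(4^{s_0+j}(s_0+j+\ln(n/\delta)))$. Summing over $j$ and over the earlier stages proves (1).

A successful stage of CHECK estimates the lead within $\gamma_e/2$. It therefore cannot pass a wrong guess, which proves (2). If $f_e(P^e)\ge\gamma_e$, it must pass. The first $b$ stages then all fail to pass with probability at most $4^{-b}$, which proves (3). Finally, (4) follows from $\gamma_e>2\zeta$. ∎

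If $\delta<1/n$, then $\ln(n/\delta)\le2\ln(1/\delta)$, and the theorem follows from Lemma C.1(1). From now on let $\delta\ge1/n$, so that $\ell=O(\ln n)$.

Call a pair *accurate* if $\|\widehat P^e-P^e\|_\infty\le\zeta$. If an accurate pair receives a guess, then $|f_e(P^e)-\widehat\Delta_e|\le2\zeta<\widehat\Delta_e/4$. Hence
$$\gamma_e\le f_e(P^e)=\Delta_e\le5\gamma_e.\tag{5}$$

**Lemma C.2.** *If $\mathbf P\in\mathcal I_n$, the expected number of inaccurate pairs is $\tilde O(n^{3/2}\zeta^{-2})$.*

*Proof.* Since $\widehat{\mathbf P}$ is the projection onto a convex set containing $\mathbf P$,
$$\|\widehat{\mathbf P}-\mathbf P\|_2^2\le\langle\mathbf Y-\mathbf P,\widehat{\mathbf P}-\mathbf P\rangle\le\max_{\mathbf V}\langle\mathbf Y-\mathbf P,\mathbf V-\mathbf P\rangle,$$
where $\mathbf V$ ranges over interval orders. There are at most $(2n)^{2n}$ of them, because the endpoints can be taken in $\{1,\dots,2n\}$.

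For each $\mathbf V$, the inner product is a sum of $\binom n2$ independent centered terms of absolute value at most $2$. The maximal inequality for sub-Gaussian variables bounds the expected maximum by $O(n^{3/2}\sqrt{\ln n})$. Each inaccurate pair contributes more than $\zeta^2$ to the left side. ∎

**Lemma C.3.** *For any guesses, every set shattered by $\mathcal H_\gamma$ has at most $D_\gamma=O(n/\gamma^2)$ elements.*

*Proof.* Let $F$ be shattered, and let $(\sigma_e)_{e\in F}$ be independent uniform signs. For a family of functions $g=(g_e)_{e\in F}$, put
$$\mathfrak R(g)=\mathbb E\sup_{\mathbf Q\in\mathcal I_n}\sum_{e\in F}\sigma_eg_e(Q^e).$$
This functional is subadditive and positively homogeneous. It is unchanged by negating $g$ or adding constants. We use two standard facts:

- The contraction lemma gives $\mathfrak R(|g|)\le\mathfrak R(g)$ (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9).
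- For a class of binary functions of VC dimension at most $d$ on $N$ points, the expected supremum of the randomly signed sum is $O(\sqrt{dN})$ (Dudley's bound; see Vershynin, 2018, Section 8.3).

For an interval order $\mathbf V$, the entry $V^{(i,j)}_\succ$ is the indicator of $l_i-r_j>0$. These maps are given by homogeneous halfspaces in $\mathbb R^{2n}$, so they have VC dimension at most $2n$. The same holds for $V^{(i,j)}_\prec$.

Linear functions on $\mathcal I_n$ are maximized at interval orders, and $q_\cong=1-q_\succ-q_\prec$. Splitting $F$ into three parts therefore shows that $\mathfrak R(g)=O(\sqrt{n|F|})$ whenever each $g_e$ selects one coordinate. If $o',o''$ are the outcomes other than $o_e$, then
$$f_e(q)=q_{o_e}-\tfrac12(q_{o'}+q_{o''})-\tfrac12|q_{o'}-q_{o''}|.$$
It follows that $\mathfrak R(f)=O(\sqrt{n|F|})$.

On the other hand, shattering provides for every sign vector a $\mathbf Q$ with $\sigma_e(f_e(Q^e)-\gamma/2)\ge\gamma/6$ for all $e\in F$. Thus $\mathfrak R(f)\ge\gamma|F|/6$. Comparing the two bounds proves the lemma. ∎

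**Lemma C.4.** *Let $\mathbf P\in\mathcal I_n$, and condition on Phase 1.*

1. *The expected number of wrong guesses left unsettled by Phase 2 is $O(n)$.*
2. *The expected number of accurate pairs settled in step (b) is $O(n^{3/2}\zeta^{-2})$.*

*Proof.* Fix a scale $\gamma$. Let $X$ be the set of pairs that enter the training set after a successful call of ESTIMATE. Such a call estimates the lead within $\gamma/6$. Hence $X$ lies in the domain of $y_{\mathbf P}$, and its labels agree with $y_{\mathbf P}$.

The events $\{e\in X\}$ are independent. Let $p_e$ denote their probabilities.

- A wrong guess has $y_{\mathbf P}(e)=1$. It enters $X$ whenever it causes an alarm and the subsequent estimate succeeds. Thus $p_e\ge1/4$.
- An accurate pair has $y_{\mathbf P}(e)=0$ by (5). It enters $X$ whenever its coin shows heads and the estimate succeeds. Thus $p_e\ge1/(2\sqrt n)$.

For $e$ in the domain of $y_{\mathbf P}$, let $E_e$ be the event that the prediction at $e$ from $y_{\mathbf P}|_{X\setminus\{e\}}$ is incorrect. This event is independent of $\{e\in X\}$. The one-inclusion guarantee therefore gives
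$$\sum_ep_e\,\mathbb P(E_e)=\mathbb E\big[\#\{e\in X:E_e\text{ holds}\}\big]\le D_\gamma.$$

The actual training set differs from $X$ with probability at most $n^{-2}$, which changes any expected number of pairs by at most one. In expectation, step (b) thus misses at most $4D_\gamma+1$ wrong guesses and settles at most $2\sqrt nD_\gamma+1$ accurate pairs.

By Lemma C.1(2), step (c) reduces the former number to $\gamma^3(4D_\gamma+1)=O(n\gamma)$. Summing over the powers of two $\gamma\in(2\zeta,1/2]$ proves both claims. ∎

*Proof of Theorem 3.1.* An arm has at most $n-1$ sweeps that are not clean, and hence $O(n\ln n)$ sweeps in total. The algorithm therefore makes $O(n^3\ln n)$ calls of CHECK and stops almost surely.

We first analyze the *ideal run*, in which every answer of SETTLE is replaced by the true mode. By Lemma C.1(1), the actual and ideal runs can be coupled to agree with probability at least $1-\delta/(2n^2)$.

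**Correctness.** This part makes no assumption on $\mathbf P$ beyond positive gaps. Condition on Phases 1 and 2. In the ideal run, the sweeps of one arm do not affect any other record. We may therefore generate an infinite sequence of sweeps for each arm in advance. A sweep fails to be clean exactly when it corrects a wrong entry.

Let $F(i,s)$ be the event that arm $i$ has $s$ consecutive clean sweeps while its record contains a wrong entry. The number of wrong entries never increases. If it ever equals $k\ge1$, the $s$ sweeps following the first such moment are all clean with probability at most $4^{-ks}$. Hence
$$\mathbb P(F(i,s))\le\sum_{k\ge1}4^{-ks}\le2\cdot4^{-s}.$$

Fix a Copeland winner $i^*$, and follow the path from its position in the bracket to the final. The participants of the round-$r$ match on this path come from a fixed set $B_r$ of at most $2^r$ arms. The probability that $F(i,\ell+r)$ holds for some $r$ and some $i\in B_r$ is at most
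$$\sum_{r\ge1}2^r\cdot2\cdot4^{-\ell-r}=2\cdot4^{-\ell}\le\delta/2.$$
Otherwise, every match on the path is decided by true scores. By induction, the arm that advances along the path is always a Copeland winner. Adding the coupling error proves $\delta$-correctness.

**Number of sweeps.** Now let $\mathbf P\in\mathcal I_n$. For an arm $i$, define:

- $k_i$, the number of wrong entries in its initial record;
- $N_i$, the index of the last sweep in its infinite sequence that is not clean, or $0$ if there is none;
- $R_i$, the number of rounds in which it takes part.

The arm is swept at most $N_i+R_i+\ell$ times. Each wrong entry is corrected after a geometric number $g$ of sweeps with success probability at least $3/4$, so $\mathbb E[2^g]\le3$. Conditionally on Phases 1 and 2, this gives
$$\mathbb E[2^{N_i}]\le1+3k_i.\tag{6}$$
At most $4n2^{-r}$ arms take part in round $r$, so $\sum_i2^{R_i/2}=O(n)$. Together with (6) and Lemma C.4(1), we obtain
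$$\mathbb E\sum_i\big(2^{N_i/2}+2^{R_i/2}\big)=O(n).\tag{7}$$

We now bound the cost of the ideal run. The decision to make a call always precedes the duels of that call, so we may charge each call its expected cost.

**Checks of accurate pairs.** By (5) and Lemma C.1(3), these cost $O(H)$ in Phase 2. In Phase 3 their expected cost is at most a constant times
$$\mathbb E\sum_i\sum_{e\ni i}w_e(N_i+R_i+\ell).\tag{8}$$
For $w\ge1$ and $x\ge0$ we have
$$wx\le4w\log_2w+3\cdot2^{x/2}.$$
Indeed, either $x\le4\log_2w$, or $wx\le x2^{x/4}\le3\cdot2^{x/2}$. Apply this with $x=N_i$ and $x=R_i$, and use (7). Then (8) is
$$O\Big(\sum_ew_e(\ell+\ln w_e)+n^2\Big)=O(H).$$

**Checks of inaccurate pairs, and training labels.** By (6) and Jensen's inequality, the expected number of sweeps of any arm is $O(\ln n)$, conditionally on Phase 1. Lemmas C.1(4) and C.2 bound the expected cost of checking inaccurate pairs by
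$$\tilde O(n^{3/2}\zeta^{-4})=\tilde O(n^{1.9}).$$
A training label is requested only for an inaccurate pair, after heads, or after an alarm on an accurate pair. The expected number of requests is $\tilde O(n^{3/2}\zeta^{-2})$, so they also cost $\tilde O(n^{1.9})$.

**Settling.** If $\Delta_e\le10\zeta$, then $n\le(10/\Delta_e)^{10}$. By Lemma C.1(1), settling all such pairs costs $O(H)$.

Settling any other pair has expected cost $\tilde O(\zeta^{-2})$. If such a pair is accurate, then $\widehat\Delta_e>8\zeta$, so it is settled only in step (b) or after an alarm. The expected number of alarms on accurate pairs is $O(n^3\ln n)\cdot n^{-4}=O(1)$. By Lemmas C.2 and C.4(2), we therefore settle $\tilde O(n^{3/2}\zeta^{-2})$ pairs with $\Delta_e>10\zeta$ in expectation. Their cost is $\tilde O(n^{1.9})$.

Since $H=\Omega(n^2)$, the ideal run has expected cost $O(H)$.

**The actual run.** The two runs differ with probability at most $n^{-2}$. In every run, the number of duels outside SETTLE is $\tilde O(n^3\zeta^{-2})=O(n^4)$. Its expectation thus increases by at most $O(n^2)$. The probability that any given pair is settled increases by at most $n^{-2}$, which adds $O(n^{-2}H(\mathbf P,\delta/n))=O(H)$. This completes the proof. ∎

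## D Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Represent a random respondent by utilities $u_1,\dots,u_n$, and put
$$s_{ab}=\operatorname{sign}(u_a-u_b),\qquad t_{ab}=\mathbf 1\{u_a=u_b\}-\mathbf 1\{u_a>u_b\}.$$
If the mode is $a\succ b$, then $\mathbb E[s_{ab}]>1/3$ and $\mathbb E[-t_{ab}]>1/3$. If it is $a\cong b$, then $\mathbb E[t_{ab}]>1/3$.

Up to renaming, a triple of arms whose modes violate an axiom has one of three forms. For each form we give a sum that is always at most $1$, although its three terms have expectations above $1/3$. This is a contradiction.

*Case 1: $a\succ b$, $b\succ c$, $c\succ a$.* We have $s_{ab}+s_{bc}+s_{ca}\le1$, because a positive term forces a negative one.

*Case 2: $a\succ b$, $b\succ c$, $a\cong c$.* We have $s_{ab}+s_{bc}+t_{ac}\le1$. Indeed, if $u_a>u_c$, then $t_{ac}=-1$. Otherwise $s_{ab}+s_{bc}\le0$.

*Case 3: $a\cong b$, $b\cong c$, $a\succ c$.* We have $t_{ab}+t_{bc}-t_{ac}\le1$. If $u_a>u_c$, one of the first two terms is $-1$. If $u_a=u_c$, the third term is $-1$. If $u_a<u_c$, the third term is $0$ and the first two cannot both equal $1$.

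The modes thus form a weak order, whose top class is the set of Copeland winners. Following Feige et al. (1994), run a knockout tournament. Decide each match $e$ of round $r$ by the mode of ESTIMATE$(e,1/6,2^{-r}\delta)$, letting either arm advance after an indifference.

A successful estimate has the true mode. So with probability at least $1-\delta$, all matches on the path from a fixed top arm to the final are decided correctly, and the final winner lies in the top class. The number of duels is
$$O\Big(\sum_rn2^{-r}\big(r+\ln(2/\delta)\big)\Big)=O(n\ln(2/\delta)).\qquad∎$$

*Proof of Theorem 4.2.* We first recall some implications between the axioms (cf. Sen, 1969).

Each of Axioms 2 and 3 implies Axiom 4. Indeed, suppose that $i\cong j$ and $j\cong k$ but, say, $i\succ k$. Then Axiom 2 gives $j\succ k$ and Axiom 3 gives $i\succ j$, both contradictions.

Axioms 1 and 4 imply Axiom 2. If $i\cong j$ and $j\succ k$, then Axiom 4 excludes $i\cong k$ and Axiom 1 excludes $k\succ i$. Symmetrically, they imply Axiom 3.

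Hence a subset that does not imply all four axioms is contained in $\{2,3,4\}$ or in $\{1\}$.

Rankings obey all axioms, so (4) gives the bound $\Omega(n^2\Delta^{-2}\ln(1/\delta))$. This suffices for bounded $n$. For large $n$, it remains to realize the instances of Lemma B.1 with $k=m-1$, which gives the bound $\Omega(n^2\Delta^{-2}\ln n)$.

*Case 1: Axioms 2, 3 and 4.* Every tournament obeys these axioms. Take $T$ from Appendix B and reverse the pairs $(i,b)$ with $b\in S_i$. Mix this tournament and its complete reversal with weights $(1+\Delta)/2$ and $(1-\Delta)/2$. All gaps equal $\Delta$, and the Copeland winners are as in Step 3 of Appendix B.

*Case 2: Axiom 1.* Take two respondents who are indifferent within each of $A$, $B$ and $Z$, and who prefer all of $A\cup B$ to all of $Z$. For $i\in A$ and $b\in B$, the first answers $i\succ b$ if $b\notin S_i$, and the second answers $i\succ b$ if $b\in S_i$. Otherwise they answer $i\cong b$. Both obey Axiom 1.

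Give them weights $(1+\Delta)/2$ and $(1-\Delta)/2$. All gaps are then at least $\Delta$. An arm $i\in A$ has score
$$\tfrac{m-1}2+3m-\tfrac{|S_i|}2+|Z|\ge3m+|Z|,$$
while every other arm has score less than $2m+|Z|$. The Copeland winners are again the arms minimizing $|S_i|$.

In both cases Lemma B.1 applies, which completes the proof. ∎
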